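# A Short Proof of the Efficiency of Rademacher Stopping Times in Statistical Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized design of robust controllers requires a rule for deciding when enough plants have been sampled. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko gave such a rule, based on the Rademacher bootstrap, and proved it accurate and weakly efficient by means of martingale concentration and symmetrization. We obtain both assertions as special cases of one elementary inequality, whose proof uses only the triangle inequality and Hoeffding's bound for real random variables. The hypotheses are unchanged, and the constants $(5,24,3)$ of the theorem improve to $(3,8,2)$.

**keywords:** Statistical Learning, Rademacher Bootstrap, Stopping Times, Sample Complexity, Robust Control.

# 1 Introduction

A controller for an uncertain system can be chosen by sampling plants and minimizing the average cost over the sample. The sample sizes that Vapnik–Chervonenkis theory prescribes for this purpose can reach the millions [2]. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko [1, 3] proposed to let the data decide instead: the sample is doubled until a randomly signed average of the costs is uniformly small. Their main result [1, Theorem 1] has two parts. The rule does not stop before the empirical costs are accurate. It also stops no later than the best fixed sample size, up to constant factors in accuracy and failure probability.

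Related data-dependent bounds were developed for model selection by Koltchinskii [4, 5] and by Bartlett, Boucheron and Lugosi [6]. They were applied to progressive sampling by Elomaa and Kääriäinen [7] and to pattern mining by Pellegrina et al. [8]. The proofs known to us compare the *expectations* of two suprema by symmetrization. They then pass to the observed suprema by a concentration inequality for nonlinear functions of the sample, usually that of Azuma and McDiarmid [9, 10]. This remains the textbook route; see for instance [11, Theorem 9.5].

We show that neither step is needed. The signs divide the sample into two independent groups. We use one group to select a single function, and apply Hoeffding's inequality [12] to that function on the other group. This compares the two observed suprema directly, and the same comparison serves for both parts of the theorem.

Both ingredients are classical. Selecting a function on one sample and testing it on another is the idea of the symmetrization lemma of Vapnik and Chervonenkis [13], and it also underlies Lemma 4 of [1]. Grouping terms by sign is the usual way to bound the expected norm of a signed sum [14, Lemma 2.3.6]. Our contribution is to combine them in one inequality, valid for summands that need not be centered, from which the whole theorem follows.

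Section 2 states the theorem and compares the proofs. Section 3 records the effect of the new constants on a design example, and Section 4 concludes. The complete proof is in the Appendix.

# 2 Sequential Learning Algorithms

We work in the setting of [1]. Let $X_1,X_2,\dots$ be i.i.d. observations in a measurable space $(S,\mathcal A)$. Their law $P$ belongs to a given class $\mathcal P$, which may be the class $\mathcal P(S)$ of all laws. Let $r_1,r_2,\dots$ be independent signs, each equal to $\pm1$ with probability $1/2$, and independent of the observations. Let $\mathcal F$ be a nonempty class of measurable functions from $S$ into $[0,1]$. Write $P(f):=\int f\,dP$, $\delta_x(f):=f(x)$, and

$$P_n:=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad R_n:=\frac1n\sum_{j=1}^n r_j\delta_{X_j},\qquad \|z\|:=\sup_{f\in\mathcal F}|z(f)|.$$

As is implicit in [1], suprema over $\mathcal F$ are taken to be measurable (see the note ending the Appendix).

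Stopping times refer to the filtration generated by the pairs $(X_j,r_j)$. Since $\mathcal F$ is arbitrary, a stopping time $\tau$ may be infinite, and events involving $P_\tau$ are understood to include the condition $\tau<\infty$. For $\varepsilon>0$ and $\delta\in(0,1)$ we are given an integer initial sample size $\bar n(\varepsilon,\delta)$, non-increasing in each argument.

**Definition 1** The set $\mathcal T(\varepsilon,\delta)$ consists of the stopping times $\tau\ge\bar n(\varepsilon,\delta)$ that satisfy

$$\sup_{P\in\mathcal P}\mathbb P\{\|P_\tau-P\|\ge\varepsilon\}\le\delta. \tag{1}$$

The *sample complexity* $N(\varepsilon,\delta)$ is the least positive integer that satisfies (1) in place of $\tau$, or $\infty$ if there is none.

**Definition 2** Stopping times $\nu(\varepsilon,\delta)$ form a *weakly efficient* family, with constants $K_1,K_2,K_3\ge1$, if for all $\varepsilon$ and $\delta$

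$$\nu(\varepsilon,\delta)\in\mathcal T(K_1\varepsilon,\delta)\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb P\{\nu(K_2\varepsilon,\delta)>N(\varepsilon,\delta)\}\le K_3\delta.$$

The doubling rule of [1] is

$$\nu(\varepsilon,\delta):=\min\big\{n:\ \|R_n\|\le\varepsilon,\ \ n=2^k\bar n(\varepsilon,\delta)\text{ for some }k=0,1,\dots\big\}.$$

**Theorem 1** Assume that

$$\bar n(\varepsilon,\delta)\ge\left\lfloor\frac4{\varepsilon^2}\log\frac4\delta\right\rfloor+1. \tag{2}$$

The following hold for all $\mathcal F$ and $\mathcal P$, all $\varepsilon>0$ and all $\delta\in(0,1)$.

1. For every $K_1\ge3$, we have $\nu(\varepsilon,\delta)\in\mathcal T(K_1\varepsilon,\delta)$.
2. If $N(\varepsilon,\delta)\ge\bar n(\varepsilon,\delta)$, then for every $K_2\ge8$,
$$\sup_{P\in\mathcal P}\mathbb P\{\nu(K_2\varepsilon,\delta)>N(\varepsilon,\delta)\}\le2\delta.$$

In particular, when $N\ge\bar n$ the family $\nu$ is weakly efficient with constants $(3,8,2)$.

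The proof is given in the Appendix. Taking $K_1=5$ in part 1, and $K_2=24$ and $\mathcal P=\mathcal P(S)$ in part 2, recovers Theorem 1 of [1]. The restriction to $\delta<1/2$ made there is not needed.

For control design, let $g(x,y)\in[0,1]$ be the jointly measurable cost of controller $y$ on plant $x$, and let $J(y):=\mathbb E\,g(X_1,y)$. With the new constants, Algorithm 1 of [1] reads as follows.

**Algorithm 1** The inputs are a law $P$ on plants, a law $Q$ on controllers, and $\varepsilon,\alpha,\delta\in(0,1)$.

1. Draw $m\ge\log(2/\delta)/\log[1/(1-\alpha)]$ independent controllers $Y_i$ from $Q$, and put $\mathcal F:=\{g(\cdot,Y_i):i\le m\}$.
2. Independently, draw $n:=\lfloor36\varepsilon^{-2}\log(8/\delta)\rfloor+1$ plants and signs.
3. While $\|R_n\|>\varepsilon/3$, double $n$ by drawing further plants and signs.
4. Return $\hat J:=\min_{f\in\mathcal F}P_n(f)$.

Choose $c$ with $Q\{J<c\}\le\alpha\le Q\{J\le c\}$. Then $\min_iJ(Y_i)\le c$ except with probability at most $(1-\alpha)^m\le\delta/2$. Given the controllers, the loop terminates almost surely by the law of large numbers, and Theorem 1 applies with parameters $(\varepsilon/3,\delta/2)$. Hence $\inf J-\varepsilon\le\hat J\le c+\varepsilon$ with probability at least $1-\delta$. This gives the guarantee of [1, Definition 4], with exceptional set $\{J<c\}$.

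## Comparison with Earlier Proofs

Besides Hoeffding's inequality, the proof in [1] quotes four lemmas:

- martingale concentration of $\|P_n-P\|$ about its mean;
- martingale concentration of $\|R_n\|$ about its mean;
- symmetrization and desymmetrization of the means;
- a tail comparison for independent processes, used to pass from a dyadic sample size to $N$.

The first part can be shortened by applying the bounded difference inequality only once, to the difference of two suprema, as is done for the maximal discrepancy in [6]. Bounds of the same form as (5) below are known by concentration methods [5, 8]. That route still needs both concentration of a supremum and symmetrization, and it leaves the second part to a separate argument.

The proof below has one lemma, which is proved in full. It involves no expected supremum, martingale or ghost sample. The two parts of the theorem are two substitutions in this lemma, and the change of sample size amounts to setting some coefficients to zero.

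# 3 Applications To Control Design

The aircraft example of [1, 2] uses $\varepsilon=\alpha=0.1$ and $\delta=0.01$, which gives $m=51$ controllers. Algorithm 1 starts with 24,065 plants, against the 66,848 reported in [1]. Its stopping threshold is also relaxed from $\varepsilon/5$ to $\varepsilon/3$. These figures come from the formulas; we have not repeated the simulation.

As observed in [1], a direct union bound is cheaper still when there are so few controllers. The interest of Theorem 1 is that it applies equally to very large or infinite classes.

# 4 Conclusions

Accuracy and weak efficiency of the Rademacher stopping rule both follow from one fact: centering independent bounded summands, changing their signs and deleting some of them is unlikely to more than double the norm of their sum, up to a Hoeffding error term. The proof also shows how little is required of the signs. Accuracy holds for every fixed sign sequence, and efficiency uses only that the signs are nearly balanced.

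# Appendix

We use Hoeffding's inequality [12, Theorem 2] in the following form. If $V$ is a sum of at most $m$ independent centered real random variables, each confined to an interval of length 1, then

$$\mathbb P\{|V|\ge s\}\le2e^{-2s^2/m},\qquad s>0. \tag{3}$$

**Lemma 1** Let $\xi_1,\dots,\xi_m$ be independent bounded random functions on $\mathcal F$, with each $\xi_j(f)$ confined to a nonrandom interval of length 1. For any fixed $a_1,\dots,a_m\in\{-1,0,1\}$ and any $\varepsilon>0$,

$$\mathbb P\bigg\{\Big\|\sum_{j=1}^m a_j(\xi_j-\mathbb E\xi_j)\Big\|\ge2\Big\|\sum_{j=1}^m\xi_j\Big\|+m\varepsilon\bigg\}\le4e^{-m\varepsilon^2/2}, \tag{4}$$

where $\mathbb E\xi_j$ is the function $f\mapsto\mathbb E\xi_j(f)$.

**Proof:** Put $t:=m\varepsilon/2$ and

$$Z:=\sum_{j=1}^m\xi_j,\qquad D_\pm:=\sum_{j:\,a_j=\pm1}(\xi_j-\mathbb E\xi_j),\qquad W_\pm:=Z-D_\pm.$$

The first sum in (4) equals $D_+-D_-=W_--W_+$. So the event in (4) implies

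$$\|W_+\|\ge\|Z\|+t\qquad\text{or}\qquad\|W_-\|\ge\|Z\|+t.$$

Fix the values of the $\xi_j$ with $a_j\ne1$. This fixes $W_+$, from which the other $\xi_j$ have cancelled, and leaves the law of $D_+$ unchanged. Given $0<s<t$, choose one $f\in\mathcal F$ with $|W_+(f)|\ge\|W_+\|-(t-s)$. Whenever $\|W_+\|\ge\|Z\|+t$, we have

$$|D_+(f)|\ge|W_+(f)|-\|Z\|\ge s.$$

By (3), this has conditional probability at most $2e^{-2s^2/m}$. Letting $s\uparrow t$ and then integrating over the fixed values gives

$$\mathbb P\{\|W_+\|\ge\|Z\|+t\}\le2e^{-m\varepsilon^2/2}.$$

The same argument applies to $W_-$. $\square$

**Proof of Theorem 1:** Fix $P\in\mathcal P$ and write $\bar n:=\bar n(\varepsilon,\delta)$. By (2),

$$q:=e^{-\bar n\varepsilon^2/2}\le(\delta/4)^2\le\delta/16.$$

In both parts we apply Lemma 1 conditionally on the signs.

*Part 1.* Take $m=n$, $\xi_j=r_j\delta_{X_j}$ and $a_j=r_j$. Then $a_j(\xi_j-\mathbb E\xi_j)=\delta_{X_j}-P$, so

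$$\mathbb P\{\|P_n-P\|\ge2\|R_n\|+\varepsilon\}\le4e^{-n\varepsilon^2/2}. \tag{5}$$

If $\nu:=\nu(\varepsilon,\delta)$ is finite, then it is one of the numbers $2^k\bar n$, and $\|R_\nu\|\le\varepsilon$. Summing (5) over these numbers gives

$$\mathbb P\{\|P_\nu-P\|\ge3\varepsilon\}\le4\sum_{k\ge0}q^{2^k}\le\frac{4q}{1-q}\le\delta.$$

Since also $\nu\ge\bar n\ge\bar n(K_1\varepsilon,\delta)$, part 1 follows.

*Part 2.* We may assume that $N:=N(\varepsilon,\delta)$ is finite. For $n\le N$, take $m=N$ and $\xi_j=\delta_{X_j}-P$, with $a_j=r_j$ for $j\le n$ and $a_j=0$ for $j>n$. Then

$$\sum_{j=1}^N a_j(\xi_j-\mathbb E\xi_j)=nR_n-\Big(\sum_{j=1}^n r_j\Big)P.$$

Here $\|P\|\le1$, and (3) applied to the variables $r_j/2$ gives $\mathbb P\{|\sum_{j\le n}r_j|\ge N\varepsilon\}\le2e^{-N\varepsilon^2/2}$. Together with Lemma 1, this yields

$$\mathbb P\{n\|R_n\|\ge2N\|P_N-P\|+2N\varepsilon\}\le6e^{-N\varepsilon^2/2}. \tag{6}$$

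Since $\bar n(K_2\varepsilon,\delta)\le\bar n\le N$, we can choose $n=2^k\bar n(K_2\varepsilon,\delta)$ with $k\ge0$ and $N/2<n\le N$. By the definition of $N$, we have $\|P_N-P\|<\varepsilon$ except with probability at most $\delta$. So by (6), except with probability at most $\delta+6q\le2\delta$,

$$\|R_n\|<4N\varepsilon/n<8\varepsilon\le K_2\varepsilon,$$

and then $\nu(K_2\varepsilon,\delta)\le n\le N$. $\square$

**Note on termination.** Inequality (6) holds for arbitrary integers $n\le N$ and every $\varepsilon>0$. Taking $n=N$ shows that $\|R_n\|\to0$ in probability whenever $\|P_n-P\|\to0$ in probability. Thus $\nu$ is almost surely finite for Glivenko–Cantelli classes, as remarked in [1].

**Note on measurability.** No measurable choice of $f$ is needed in Lemma 1, because $f$ serves only to bound the probability of one section of an event. Nor do the auxiliary norms $\|W_\pm\|$ have to be measurable. Let $H$ be the distribution function of $\|Z\|$ given the fixed values, and let $p:=2e^{-m\varepsilon^2/2}$. The proof shows that $H(\|W_+\|-t)\le p$. Hence $\{\|W_+\|\ge\|Z\|+t\}$ lies in the measurable event $\{H(\|Z\|)\le p\}$, which has probability at most $p$. It therefore suffices that $\|P_n-P\|$ and $\|R_n\|$ be measurable functions of the data, as the statement of the theorem already presupposes.
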